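# CONSISTENCY OF CONDITIONAL DENSITY AND REGRESSION ESTIMATORS WITH SMOOTHED TRANSFORMATION OF DATA: AN EXACT CONDITION ON THE DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract**

Moriyama and Maesono (2020) estimate a conditional density without a denominator, after transforming the covariate by its kernel-smoothed distribution function. We ask for which covariate distributions this estimator is consistent. We assume an atomless covariate, a continuous symmetric unimodal kernel with compact support, and standard bandwidths. Let $D(x,r)$ be the average density of the covariate on $[x-r,x+r]$. At almost every $x$, the estimator is consistent in total variation if and only if $D(x,r/D(x,r))/D(x,r)\to1$ as $r\to0$. This forces $\log D(x,r)=o(\sqrt{\log(1/r)})$, and that bound is sharp. For covariates with a density $g$, we also characterize convergence of the integrated $p$th power risk. It holds when $g\in L^{1+p/2}$, and no smaller exponent suffices. For a pole $x^{-a}$, it holds exactly when $a<(p+1)^{-1/2}$. Parallel results hold for regression. In particular, for responses in a compact subinterval of $(0,\infty)$, the mean integrated squared error tends to infinity under every gamma design with shape below $1-1/\sqrt3$.

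*Key Words and Phrases:* conditional density, consistency, regression function, singular design, slow variation, smoothed empirical transformation.

Consider independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of a real pair $(X,Y)$, where $Y$ has a conditional density $f_{Y|x}$ given $X=x$. The law $\mu$ of $X$ is called the design. Its distribution function $G$ is assumed only to be continuous, and "a.e." refers to $\mu$ unless stated otherwise.

The kernel $K$ is a continuous symmetric probability density, nonincreasing on $[0,\infty)$ and positive exactly on $(-1,1)$. Its distribution function is $W$. The bandwidth $h=h_n$ satisfies

$$h\to0,\qquad nh^2\to\infty,\qquad h_{n+1}/h_n\to1,$$

as do $n^{-1/6}$ and $n^{-1/5}$. These assumptions apply to every theorem below. Put

$$\widehat G(x)=\frac1n\sum_{i=1}^nW\Big(\frac{x-X_i}{h}\Big),\qquad w_i(x)=\frac1{nh}K\Big(\frac{\widehat G(X_i)-\widehat G(x)}{h}\Big).$$

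The smoothed estimator of Moriyama and Maesono (2020) is

$$\widehat f^{\diamond}_{Y|x}(y)=\sum_{i=1}^n w_i(x)\,\frac1hK\Big(\frac{Y_i-y}{h}\Big).$$

Their estimator $\widehat f^{\star}_{Y|x}$ uses the empirical distribution function $G_n$ in place of $\widehat G$. Both extend a construction of Ćwik and Mielniczuk (1989). Like the estimator of Faugeras (2009), they avoid division by an estimated design density.

Weights built from $G_n$ go back to Yang (1981) and Stute (1984). Ruppert and Cline (1994) introduced the smoothed transformation for density estimation, and Hössjer and Ruppert (1995) obtained asymptotic expansions for their estimator. McCarter (2023) proposed a version of it for preprocessing features. The asymptotic results for the smoothed transformation, including those of Moriyama and Maesono (2020), assume a smooth density.

For ratio estimators the design is much less of an obstacle. Devroye (1981) proved a.e. consistency of the Nadaraya–Watson estimator, with suitable kernels, under every design. Schafgans and Zinde-Walsh (2026) established its asymptotic normality for classes of singular and fractal designs. Schärer and Trutschnig (2026) proved consistency of rank-based conditional distribution estimators for continuous margins, under a continuity condition on the copula.

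Under which designs, then, can the denominator be dropped once the ranks have been smoothed? We know of no earlier treatment of this question. The difficulty is that the total mass

$$M_n(x)=\int\widehat f^{\diamond}_{Y|x}(y)\,\mathrm dy=\sum_{i=1}^nw_i(x)$$

need not be close to one. For $x$ in the support of $\mu$, write $B(x,r)=[x-r,x+r]$ and

$$F(x,r)=\mu(B(x,r)),\qquad D(x,r)=\frac{F(x,r)}{2r},\qquad R_r(x)=\frac{D\big(x,\;r/\max\{1,D(x,r)\}\big)}{D(x,r)}.$$

Informally, $\widehat G$ measures the design at scale $h$, whereas the weights operate at scale $h/D(x,h)$. For smooth densities this second scale already appears in Hössjer and Ruppert (1995). The ratio $R_h$ compares the design densities at the two scales.

We call $\widehat f^\diamond$ *consistent at $x$* if $\|\widehat f^{\diamond}_{Y|x}-f_{Y|x}\|_1\to0$ in probability, where $\|\cdot\|_1$ is the $L^1$ norm in $y$.

**Theorem 1** *For a.e. $x$, the following are equivalent:*

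(a) *$\widehat f^\diamond$ is consistent at $x$;*

(b) *$M_n(x)\to1$ in probability;*

(c) *$R_r(x)\to1$ as $r\to0$.*

*If $\mu$ has a density, they hold for a.e. $x$.*

**Proof:** *Given in the appendix.*

**Remark 1** Condition (c) involves neither the kernel, the bandwidth nor the response. For slowly varying functions, a relation of this form is Békéssy's criterion for the de Bruijn conjugate to be the reciprocal; see Bingham et al. (1987, Section 2.3 and Appendix 5). Here no slow variation or doubling property is assumed. The main step of the proof shows that consistency forces slow variation.

The next theorem determines how singular the design can be.

**Theorem 2** (i) *For a.e. $x$ at which $\widehat f^\diamond$ is consistent,*

$$\log D(x,r)=o\big(\sqrt{\log(1/r)}\big)\qquad(r\to0).$$

*In particular, if $\mu$ is concentrated on a set of Hausdorff dimension less than one, $\widehat f^\diamond$ is inconsistent at a.e. $x$.*

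(ii) *For every positive function $\omega(t)=o(\sqrt t)$, $t\to\infty$, there is an atomless singular design such that, for a.e. $x$, $\widehat f^\diamond$ is consistent at $x$ and $\log D(x,r)\ge\omega(\log(1/r))$ for all small $r$.*

**Proof:** *Given in the appendix.*

The role of the exponent $1/2$ in Békéssy's criterion is classical for the functions $\exp\{(\log t)^\alpha\}$; see Bingham et al. (1987). Theorem 2 imposes no regularity on $D$, and realizes every smaller order of growth at almost every point of a measure.

The threshold can be seen in designs with independent binary digits:

$$X=\sum_{j\ge1}2^{-j}\,\frac{1+\xi_j}{2},\qquad \xi_j\in\{-1,1\}\text{ independent},\qquad E\xi_j=a_j\in[0,1/2].\tag{1}$$

By the theorem of Kakutani (1948), such a design has a density if $\sum a_j^2<\infty$ and is singular otherwise. For $a_j$ proportional to $j^{-\beta}$, this change occurs at $\beta=1/2$. Consistency is lost at a different value.

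**Theorem 3** *In (1), let $a_j=cj^{-\beta}$ with $0<c\le1/2$ and $\beta>0$. Then $\widehat f^\diamond$ is consistent at a.e. $x$ if $\beta>1/4$, and inconsistent at a.e. $x$ if $\beta\le1/4$. If $\beta=1/4$ and $X_0\sim\mu$ is independent of the sample, then*

$$M_n(X_0)\xrightarrow{d}\exp\big(\sigma Z+\sigma^2/2\big),\qquad \sigma^2=\frac{c^4}{\log2},$$

*where $Z$ is standard normal.*

**Proof:** *Given in the appendix.*

Designs with a density can also cause failure once the error is integrated. For $1\le p<\infty$, define

$$\mathcal E_{n,p}=E\int\|\widehat f^{\diamond}_{Y|x}-f_{Y|x}\|_1^p\,\mathrm d\mu(x).$$

**Theorem 4** (i) *There is a constant $C$, depending only on $K$ and $p$, such that whenever $nh\ge8$,*

$$C^{-1}\int R_{4h}^p\,\mathrm d\mu-C\;\le\;\mathcal E_{n,p}\;\le\;C\int R_{h/8}^p\,\mathrm d\mu+C.$$

(ii) *Suppose that $R_r\to1$ a.e., as is the case when $\mu$ has a density. Then $\mathcal E_{n,p}\to0$ if and only if $\int R_r^p\,\mathrm d\mu\to1$ as $r\to0$.*

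**Proof:** *Given in the appendix.*

Below, $u\asymp v$ means that $u/v$ stays between two positive constants.

**Theorem 5** *Suppose that $\mu$ has a density $g$.*

(i) *If $g\in L^{1+p/2}$, then $\mathcal E_{n,p}\to0$.*

(ii) *There is a positive $C^\infty$ density $g$, belonging to $L^q$ for all $1\le q<1+p/2$, for which $\mathcal E_{n,p}\to\infty$.*

(iii) *Let $0<a<1$ and $\delta>0$. Suppose that $g=0$ on $(-\infty,0]$, $g(x)\asymp x^{-a}$ on $(0,\delta]$, and $g$ is bounded on $[\delta,\infty)$. Then $\mathcal E_{n,p}\to0$ if and only if $a<(p+1)^{-1/2}$. If $a>(p+1)^{-1/2}$, then*

$$\mathcal E_{n,p}\asymp h^{1-(p+1)a^2}\to\infty.$$

**Proof:** *Given in the appendix.*

**Remark 2** The failures above are caused by the smoothing of $G_n$. For every continuous $G$, the estimator $\widehat f^\star$ is consistent at a.e. $x$ and its integrated risks tend to zero. This is to be expected from the earlier work on rank weights, and we verify it after Lemma 1. The denominator was removed to guard against small design density. After smoothing, the estimator becomes unstable where the design density is large.

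We turn to the regression function $m(x)=E[Y\mid X=x]$. The corresponding estimator of Moriyama and Maesono (2020) is

$$\widehat m^\diamond(x)=\sum_{i=1}^nw_i(x)Y_i.$$

Adding a constant $c$ to the responses changes it by $cM_n(x)$, so the origin of the response scale matters.

**Theorem 6** (i) *Let $E|Y|<\infty$. For a.e. $x$, condition* (c) *of Theorem 1 holds if and only if, for every constant $c$, the estimator computed from the responses $Y_i+c$ converges in probability to $m(x)+c$.*

(ii) *If $Y$ takes values in a compact subinterval of $(0,\infty)$, Theorems 4 and 5 hold with $\mathcal E_{n,p}$ replaced by $E\int|\widehat m^\diamond-m|^p\,\mathrm d\mu$. The constant $C$ may then depend on that interval.*

**Proof:** *Given in the appendix.*

**Remark 3** Let $X$ have a gamma or Weibull distribution with shape parameter $s$. Then $\mathcal E_{n,1}\to0$ exactly when $s>1-1/\sqrt2\approx0.293$. For responses as in Theorem 6(ii), the mean integrated squared error of $\widehat m^\diamond$ tends to zero exactly when $s>1-1/\sqrt3\approx0.423$. Strictly below these thresholds the respective risks tend to infinity. Multiplying the bandwidth of $\widehat G$ by a constant amounts to rescaling $X$, so it does not move the thresholds.

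**Remark 4** Kernels with unbounded support are not covered. For singular designs violating (c) on a set of positive measure, Theorem 4 gives bounds on the integrated risk but no criterion for its convergence to zero.

## Appendix: Proofs of the Theorems

We write $\mu_n$ for the empirical measure of the $X_i$, and "w.h.p." for "with probability tending to one". When $x$ is fixed, we omit it from the notation and put

$$N(r)=\int K\Big(\frac{z-x}{r}\Big)\mathrm d\mu(z),\qquad \widehat N(r)=\int K\Big(\frac{z-x}{r}\Big)\mathrm d\mu_n(z).$$

Both $F$ and $N$ are continuous and nondecreasing. Since $\operatorname{Var}\widehat N(r)\le K(0)N(r)/n$ and $nh\to\infty$, every nonrandom sequence $r_n$ satisfies

$$\widehat N(r_n)=N(r_n)+o_P\big(N(r_n)+h\big).\tag{2}$$

We write $H\in RV_1$ if $H(cr)/H(r)\to c$ as $r\to0$, for each $c>0$. The identity $N(r)=\int_0^1F(ru)\,\mathrm d(-K)(u)$ and dominated convergence give

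$$F\in RV_1\quad\Longrightarrow\quad N(r)\sim F(r)/2.\tag{3}$$

For each $\lambda>1$ there is $\eta>0$ such that

$$\lambda^{-1}K(\lambda u)\le K(u+e)\le\lambda K(u/\lambda)\qquad(u\in\mathbb R,\ |e|\le\eta).\tag{4}$$

Indeed, choose $\delta>0$ with $K(2\delta)\ge K(0)/\lambda$, and take $\eta=\delta(1-1/\lambda)$. For $|u|\le\delta$, (4) follows from the choice of $\delta$. For $|u|>\delta$, it follows from $|u|/\lambda\le|u+e|\le\lambda|u|$.

Call $x$ *regular* if $G'(x)$ exists in $(0,\infty)$, and *singular* if $D(x,r)\to\infty$. By the differentiation theorem for measures, a.e. point is of one of these types. If $\mu$ has a density, a.e. point is regular.

### Proof of Theorem 1

We use four lemmas. The first is a standard local averaging argument.

**Lemma 1** *For a.e. $x$ the following holds. Let $v_1,\dots,v_n\ge0$ be functions of $X_1,\dots,X_n$ with $\sum v_i\to1$ in probability. Suppose that there are nonrandom intervals $J_n\ni x$ with $\mu(J_n)=O(h)$ such that, w.h.p.,*

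$$v_i\le K(0)(nh)^{-1}I(X_i\in J_n)\quad\text{for all }i.$$

*Then $\|\sum v_ih^{-1}K((Y_i-\cdot)/h)-f_{Y|x}\|_1\to0$ in probability. If $E|Y|<\infty$, then also $\sum v_iY_i\to m(x)$ in probability.*

*Proof.* Let $\chi$ be a $\mu$-integrable function with values in a separable Banach space. Apply Lebesgue's differentiation theorem to $\chi\circ G^{-1}$ on $(0,1)$. For a.e. $x$ it gives

$$\int_J\|\chi(z)-\chi(x)\|\,\mathrm d\mu(z)=o(\mu(J))$$

as $\mu(J)\to0$ over intervals $J\ni x$. By Markov's inequality, $\sum v_i\|\chi(X_i)-\chi(x)\|\to0$ in probability.

Take $\chi(z)=f_{Y|z}\in L^1$. Convolution with $h^{-1}K(\cdot/h)$ is a contraction and an approximate identity on $L^1$. Hence the conditional mean of the density estimator, given the $X_i$, converges to $f_{Y|x}$ in $L^1$, in probability.

Next take $\chi=\tau_b$, where $\tau_b(z)=P(|Y|>b\mid X=z)$ and $b\in\mathbb N$. Split the integral at $|y|=b+1$ and apply the Cauchy–Schwarz inequality to the bounded part. The conditional expected $L^1$ distance of the estimator from its conditional mean is then at most

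$$\Big(2(b+1)K(0)h^{-1}\sum v_i^2\Big)^{1/2}+2\sum v_i\tau_b(X_i).$$

Since $\sum v_i^2=O_P(1/(nh))$, this tends to $2\tau_b(x)$ in probability. Let $b\to\infty$.

For regression, use $\chi=m$ and $\tau_b(z)=E[|Y|I(|Y|>b)\mid X=z]$. Truncation at $b$ gives the corresponding bound $b(\sum v_i^2)^{1/2}+2\sum v_i\tau_b(X_i)$. □

This also proves the assertion in Remark 2. The weights of $\widehat f^\star$ add up to a Riemann sum of $K$, which is at most $1+K(0)/(nh)$ and tends to one when $0<G(x)<1$. By Chebyshev's inequality, they vanish w.h.p. outside $J_n=\{z:|G(z)-G(x)|\le2h\}$. Lemma 1 and bounded convergence apply.

**Lemma 2** *Let $x$ be singular and $\lambda>1$. Put*

$$\rho_n^-=\frac{h^2}{\lambda^2N(\lambda h)},\qquad \rho_n^+=\frac{\lambda^2h^2}{N(h/\lambda)}.$$

*Then, w.h.p., $\widehat N(\rho_n^-)\le hM_n\le\widehat N(\rho_n^+)$, and $w_i=0$ whenever $X_i\notin B(x,\rho_n^+)$.*

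*Proof.* As $N(r)\ge K(1/2)F(r/2)$, we have $N(r)/r\to\infty$ and $\rho_n^\pm=o(h)$. By (4), for all $z\in B(x,\eta h)$,

$$\frac{\widehat N(h/\lambda)}{\lambda h}\le\widehat G'(z)\le\frac{\lambda\widehat N(\lambda h)}{h}.$$

By (2), these bounds lie w.h.p. between $h/\rho_n^+$ and $h/\rho_n^-$. On that event,

$$\frac{|z-x|}{\rho_n^+}\le\frac{|\widehat G(z)-\widehat G(x)|}{h}\le\frac{|z-x|}{\rho_n^-}\qquad(z\in B(x,\eta h)).$$

For large $n$, all three expressions exceed one outside this ball, because $\widehat G$ is monotone. Apply $K$ and integrate with respect to $\mu_n$. □

The next lemma is the central step. It is an asymptotic analogue of Kuratowski's theorem that the continuous solutions of $\varphi(t+\varphi(t))=\varphi(t)$ on $\mathbb R$ are constant; see Kuczma (1968).

**Lemma 3** *Let $H:(0,\infty)\to(0,\infty)$ be continuous and nondecreasing, with $H(r)/r\to\infty$ as $r\to0$. Suppose that, for every $\lambda>1$ and all sufficiently small $r$,*

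$$H\Big(\frac{r^2}{\lambda H(r)}\Big)\le\lambda r,\qquad H\Big(\frac{\lambda r^2}{H(r)}\Big)\ge\frac r\lambda.\tag{5}$$

*Then $H\in RV_1$ and $H(r^2/H(r))/r\to1$.*

*Proof.* The function $\psi(t)=-\log H(e^{-t})$ is continuous and nondecreasing. Parametrize its graph by the sum of the coordinates, so that $\gamma(\tau)=(t,\psi(t))$ when $\tau=t+\psi(t)$. For $\tau'>\tau$, the vector $\gamma(\tau')-\gamma(\tau)$ has nonnegative coordinates with sum $\tau'-\tau$.

Let $T$ be the invertible linear map $T(a,b)=(2a-b,a)$. With $\varepsilon=\log\lambda$, condition (5) reads

$$\psi(2t-\psi(t)+\varepsilon)\ge t-\varepsilon,\qquad\psi(2t-\psi(t)-\varepsilon)\le t+\varepsilon.$$

By continuity, the graph meets the square of half-side $\varepsilon$ centred at $T\gamma(\tau)$. Let $\Theta(\tau)$ be the sum of the coordinates of $T\gamma(\tau)$. It follows that

$$\gamma(\Theta(\tau))=T\gamma(\tau)+o(1)\qquad(\tau\to\infty).\tag{6}$$

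The function $\Theta(\tau)=\tau+2(t-\psi(t))$ is continuous and tends to infinity.

We claim that, for each $c>0$,

$$\Theta(\tau')>\Theta(\tau)\quad\text{whenever }\tau'\ge\tau+c\text{ and }\tau\text{ is large enough.}\tag{7}$$

Otherwise the intermediate value theorem gives arbitrarily large $\tau$ and points $\tau''\ge\tau+c$ with $\Theta(\tau'')=\Theta(\tau)$. Then (6) gives $T(\gamma(\tau'')-\gamma(\tau))\to0$. This is impossible, because $T$ is invertible and $\gamma(\tau'')-\gamma(\tau)$ has coordinate sum at least $c$.

Let $\mathcal C\subset[0,\infty)^2$ be the set of nonzero limits of sequences $\gamma(\tau_j')-\gamma(\tau_j)$ with $\tau_j'>\tau_j\to\infty$. By (6) and (7), $T\mathcal C\subset\mathcal C$.

We also have $T^{-1}\mathcal C\subset\mathcal C$. Given such a sequence with limit $v$, choose $s_j,s_j'\to\infty$ with $\Theta(s_j)=\tau_j$ and $\Theta(s_j')=\tau_j'$. By (6), $\gamma(s_j')-\gamma(s_j)\to T^{-1}v\ne0$. Hence $|s_j'-s_j|$ is eventually bounded away from zero, and (7) forces $s_j'>s_j$.

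Consequently, for $(a,b)\in\mathcal C$,

$$T^k(a,b)=(a,b)+k(a-b)(1,1)\in[0,\infty)^2\quad\text{for every }k\in\mathbb Z.$$

This requires $a=b$. Therefore $\gamma(\tau+2c)-\gamma(\tau)\to(c,c)$ for each $c>0$. By monotonicity, $\psi(t+c)-\psi(t)\to c$, which says that $H\in RV_1$.

Finally, (5) and $H\in RV_1$ place all limit points of $H(r^2/H(r))/r$ in $[\lambda^{-2},\lambda^2]$, for every $\lambda>1$. □

The last lemma removes the kernel from the criterion.

**Lemma 4** *For a.e. $x$, $N\in RV_1$ implies $F(r)\sim2N(r)$.*

*Proof.* A tangent measure of $\mu$ at $x$ is a nonzero vague limit of measures $c_j\mu(x+r_j\,\cdot)$, with $c_j>0$ and $r_j\to0$. We use a theorem of Preiss (1987); see Mattila (1995, Theorem 14.16). For a.e. $x$, if $\nu$ is a tangent measure at $x$ and $z\in\operatorname{supp}\nu$, then $\nu(z+\cdot)$ is also a tangent measure at $x$.

Fix such an $x$ with $N\in RV_1$, and put $\nu_r=\mu(x+r\,\cdot)/N(r)$. For every $c>0$,

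$$\int K(v/c)\,\mathrm d\nu_r(v)=N(cr)/N(r)\to c.$$

Thus the $\nu_r$ are locally uniformly bounded as $r\to0$, and each vague limit $\nu$ satisfies $\int K(v/c)\,\mathrm d\nu(v)=c$. Every tangent measure at $x$ is a positive multiple of such a limit.

Fix a limit $\nu$. By Preiss's theorem, for each $z\in\operatorname{supp}\nu$ there is $\theta(z)>0$ with

$$\int K\Big(\frac{v-z}{c}\Big)\mathrm d\nu(v)=\theta(z)c\qquad(c>0).$$

Taking $c$ large and using (4) gives $\lambda^{-2}\le\theta(z)\le\lambda^2$ for every $\lambda>1$. Hence $\theta(z)=1$.

In particular, $\nu(B(z,c/2))\le c/K(1/2)$ for $z\in\operatorname{supp}\nu$, so $\nu$ has a bounded density $s$. Letting $c\to0$ shows that $s=1$ Lebesgue-a.e. on $\operatorname{supp}\nu$. Thus $s\le1$ Lebesgue-a.e., while $\int K(v/c)(1-s(v))\,\mathrm dv=0$ for every $c$. It follows that $\nu$ is Lebesgue measure. Therefore $F(r)/N(r)=\nu_r([-1,1])\to2$. □

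We now prove the theorem, omitting the null sets of Lemmas 1 and 4. Since $|M_n-1|\le\|\widehat f^\diamond_{Y|x}-f_{Y|x}\|_1$, (a) always implies (b).

*Regular points.* Let $G'(x)=g\in(0,\infty)$. Then (c) holds. Put $U_n(v)=\{\widehat G(x+hv)-\widehat G(x)\}/h$. We have

$$EU_n(v)=\int K(s)\,\frac{G(x+hv-hs)-G(x-hs)}{h}\,\mathrm ds\to gv.$$

Also $\operatorname{Var}U_n(v)\le|EU_n(v)|/(nh)$, because $hU_n(v)$ is an average of variables of one sign, bounded by one in absolute value. As $U_n$ is monotone, $U_n(v)\to gv$ uniformly on $|v|\le2/g$, in probability.

Hence the weights vanish w.h.p. outside $J_n=B(x,2h/g)$, and $\mu(J_n)=O(h)$. The uniform continuity of $K$, (2) and (3) give

$$M_n=\widehat N(h/g)/h+o_P(1)\to1.$$

So (b) holds, and (a) follows from Lemma 1.

*Singular points.* First suppose that $F\in RV_1$. By (3), $\rho_n^\pm\sim\lambda^{\pm3}h/D(h)$. When $D(r)\ge1$ we have

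$$R_r=\frac{F(r/D(r))}{2r}=\frac{F(2r^2/F(r))}{2r},\tag{8}$$

so $N(\rho_n^\pm)/h\sim\lambda^{\pm3}R_h$. Since $\lambda>1$ is arbitrary, Lemma 2 and (2) yield

$$F\in RV_1\quad\Longrightarrow\quad M_n=R_h+o_P(1+R_h).\tag{9}$$

Assume (c). By (8) and monotonicity, $H=F/2$ satisfies (5). Lemma 3 gives $F\in RV_1$, and (9) gives (b). Moreover $F(\rho_n^+)=O(h)$, so Lemma 1 with $J_n=B(x,\rho_n^+)$ gives (a).

Assume (b). Lemma 2 and (2) give, for every $\lambda>1$,

$$\limsup N(\rho_n^-)/h\le1\le\liminf N(\rho_n^+)/h.$$

Because $h_n\to0$ and $h_{n+1}/h_n\to1$, for each small $r$ there is a large $n$ with $r/\lambda^2\le h_n\le r/\lambda$. For this $n$ we have $\rho_n^-\ge r^2/(\lambda^6N(r))$, and therefore

$$N\Big(\frac{r^2}{\lambda^6N(r)}\Big)\le\lambda h_n\le r.$$

Choosing instead $\lambda r\le h_n\le\lambda^2r$ gives $N(\lambda^6r^2/N(r))\ge h_n/\lambda\ge r$. Thus $N$ satisfies (5).

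By Lemmas 3 and 4, $N\in RV_1$, $N(r^2/N(r))/r\to1$ and $F\sim2N$. Together with (8), these give (c). □

### Proof of Theorem 2

(i) The bound is trivial at regular points. Let $x$ be a singular point satisfying (c), and put $\ell(t)=\log D(x,e^{-t})$. Then

$$\ell(t)\to\infty,\qquad\ell(t+\ell(t))-\ell(t)\to0.$$

Starting from a large $t_0$, define $t_{k+1}=t_k+\ell(t_k)$, so that $t_k\to\infty$. We obtain

$$\ell(t_{k+1})^2-\ell(t_k)^2=o(\ell(t_k))=o(t_{k+1}-t_k).$$

Summation gives $\ell(t_k)^2=o(t_k)$. For $t_k\le t\le t_{k+1}$, the monotonicity of $F$ gives $\ell(t)\le\ell(t_k)+t-t_k\le2\ell(t_k)$. Hence $\ell(t)=o(\sqrt t)$.

In particular, at a.e. point of consistency, $F(x,r)\le r^s$ for every $s<1$ and all small $r$. By the mass distribution principle, any set of such points with positive $\mu$-measure has Hausdorff dimension one. This proves (i).

For (ii) and for Theorem 3, we compute $R_r$ under the design (1). Write

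$$V_j=\sum_{i\le j}a_i^2,\qquad S_j=\sum_{i\le j}\log(1+a_i\xi_i),\qquad d_j=\lfloor S_j/\log2\rfloor,$$

regarding the $\xi_i$ as functions of $x$. The dyadic interval of length $2^{-j}$ containing $x$ has mass $2^{-j}e^{S_j}\le(3/4)^j$, so $G$ is continuous.

**Lemma 5** *Suppose that $V_j\to\infty$ and $\sum_{|i-j|\le10\log j}a_i\to0$. Then, for a.e. $x$, we have $S_j\sim V_j/2$, the point $x$ is singular, and $F\in RV_1$. Moreover, uniformly for $2^{-j-1}<r\le2^{-j}$,*

$$\log D(x,r)=S_j+o(1),\qquad\log R_r(x)=S_{j+d_j}-S_j+o(1).$$

*Proof.* The variable $\log(1+a_i\xi_i)$ is bounded in absolute value by $2a_i$. Its mean is $a_i^2/2+O(a_i^4)$ and its variance is $a_i^2+O(a_i^4)$. Since $\sum_{V_i>0}a_i^2/V_i^2<\infty$, Kolmogorov's strong law gives $S_j\sim V_j/2$.

Let $q=\lceil8\log j\rceil$. The probability that $\xi_{j-q+1},\dots,\xi_j$ are all equal is at most $2(3/4)^q$, which is summable in $j$. So, for a.e. $x$ and all large $j$, these digits are not all equal. Then $B(x,2^{-j})$ lies in the closed dyadic interval $J$ of length $2^{-j+q}$ that contains $x$.

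Every dyadic subinterval of $J$ of length $2^{-j-q}$ has mass $2^{-j-q}e^{S_j+o(1)}$, uniformly. Approximating $B(x,r)$ from inside and outside by unions of these intervals proves the formula for $D$.

Since $S_j\to\infty$ and $S_{j+1}-S_j\to0$, the point $x$ is singular and $F\in RV_1$. The formula for $R_r$ follows because $r/D(x,r)=2^{-j-d_j+O(1)}$. □

(ii) Choose a nonincreasing sequence $\varepsilon_k\to0$ with $k^{-1/4}/2\le\varepsilon_k\le1/2$ and, for large $k$,

$$\varepsilon_k\ge5\sup_{t\ge k/2}\omega(t)/\sqrt t.$$

Put $s_k=\sum_{i\le k}\varepsilon_i^2$ and $j_k=\sum_{i\le k}\lceil s_i\rceil$. In (1), take $a_{j_k}=\varepsilon_k$, and $a_j=0$ at all other positions.

We have $k\le j_k\le k^2$ and $j_{k+1}-j_k\ge s_k\ge k\varepsilon_k^2\ge\sqrt k/4$. For large $j$, the range $|i-j|\le10\log j$ therefore contains at most one $j_k$. Lemma 5 applies, and the design is singular.

Fix a point at which the conclusions of Lemma 5 hold. Let $2^{-j-1}<r\le2^{-j}$, where $j_k\le j<j_{k+1}$ and $k$ is large. Then $V_j=s_k$ and $0\le d_j\le s_k$. The interval $(j,j+d_j]$ contains no biased position other than possibly $j_{k+1}$. Hence

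$$|\log R_r|\le2\varepsilon_{k+1}+o(1)\to0,$$

and Theorem 1 gives consistency a.e.

With $t=\log(1/r)$, we also have $k/2\le t\le j_{k+1}\le2ks_k$. Thus $s_k^2\ge k\varepsilon_k^2s_k\ge\varepsilon_k^2t/2$, and

$$\log D(x,r)\ge s_k/3\ge\varepsilon_k\sqrt t/5\ge\omega(t).\qquad\square$$

### Proof of Theorem 3

If $\beta>1/2$, the design has a density and Theorem 1 applies. If $\beta\le1/2$, the assumptions of Lemma 5 hold.

Let $1/4<\beta\le1/2$. Almost surely, $0\le d_j\le V_j\le j$ for large $j$. Also

$$\sum_{j<i\le j+V_j}a_i^2\le V_ja_j^2=O(j^{1-4\beta}\log j).$$

Fix $\varepsilon>0$ and $0<\alpha<4\beta-1$. For $0\le d\le V_j$, the means of $S_{j+d}-S_j$ tend to zero uniformly. Hoeffding's inequality and a union bound give, for large $j$,

$$P\Big(\max_{0\le d\le V_j}|S_{j+d}-S_j|>\varepsilon\Big)\le2j\exp(-j^\alpha).$$

By the Borel–Cantelli lemma and Lemma 5, $R_r\to1$ a.e.

If $\beta\le1/4$, then $V_j\ge c^2\sqrt j$. By Lemma 5, the bound of Theorem 2(i) fails at a.e. point, and so does consistency.

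Finally, let $\beta=1/4$. Then $V_j\sim2c^2\sqrt j$, and $d_j/e_j\to1$ almost surely, where $e_j=\lfloor c^2\sqrt j/\log2\rfloor$. Since $\sum_{j<i\le j+e_j}a_i^2\to\sigma^2$, Lindeberg's theorem gives

$$S_{j+e_j}-S_j\xrightarrow{d}\sigma Z+\sigma^2/2.$$

The summands with indices within $\varepsilon e_j$ of $j+e_j$ have total mean and total variance $O(\varepsilon)$. Kolmogorov's maximal inequality therefore allows $e_j$ to be replaced by $d_j$. By Lemma 5, $R_h(X_0)$ has the stated lognormal limit.

Relation (9) holds at a.e. $x$. By dominated convergence and the tightness of $R_h(X_0)$, we obtain $M_n(X_0)-R_h(X_0)\to0$ in probability. □

### Proof of Theorem 4

For $b>0$ and $x\in\operatorname{supp}\mu$, define

$$Q_r^b(x)=\frac1r\,F\Big(x,\min\Big\{r,\frac{br^2}{F(x,r)}\Big\}\Big).$$

If $D(x,r)\ge1$, then $Q_r^2=2R_r$ by (8). Otherwise $Q_r^2<2$ and $R_r=1$. In both cases,

$$|Q_r^2-2R_r|\le2.\tag{10}$$

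**Lemma 6** *Given $b,b'>0$, there is an integer $k=k(b,b')$ such that*

$$\mu\{Q_r^b>s\}\le2k\,\mu\{Q_{r'}^{b'}>s/k\}\qquad(r/4\le r'\le r/2,\ s\ge2b).$$

*Proof.* Take $k\ge\max\{4,32b/b'\}$. If $Q_r^b(x)>s$, then $F(x,r)>2br$, so $\rho=br^2/F(x,r)<r/2$.

For $z\in B(x,\rho)$ we have $F(z,r')\le F(x,r)$. The radius in the definition of $Q_{r'}^{b'}(z)$ is therefore at least

$$\min\{\rho/2,\ b'\rho/(16b)\}\ge2\rho/k.$$

Divide $B(x,\rho)$ into $k$ equal intervals, and let $J$ be one of largest mass. Then $\mu(J)\ge F(x,\rho)/k>sr/k$, and $Q_{r'}^{b'}>s/k$ on $J\cap\operatorname{supp}\mu$. Thus the set $\{Q_{r'}^{b'}>s/k\}$ carries at least the fraction $1/k$ of the mass of $B(x,\rho)$.

Every compact subset of $\{Q_r^b>s\}$ can be covered by finitely many of these balls with overlap at most two. Sum over the cover and use inner regularity. □

**Lemma 7** *Put $b_1=1/(32K(0))$ and $b_2=32/K(1/2)$. Let $nh\ge8$ and $x\in\operatorname{supp}\mu$.*

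(a) *If $Q_{2h}^{b_1}\ge1$, then $P\big(M_n\ge K(1/2)Q_{2h}^{b_1}\big)\ge1/2$.*

(b) *For each $q\ge1$, $EM_n^q\le C_q(1+Q_{h/4}^{b_2})^q$, where $C_q$ depends only on $q$ and $K$.*

*Proof.* (a) Here $F(2h)\ge2h$. Since $K(0)\ge1/2$, the radius $\rho=4b_1h^2/F(2h)$ is at most $h$. Also $F(\rho)=2hQ_{2h}^{b_1}\ge2h$. By the inequalities of Markov and Chebyshev, each of the events

$$\mu_n(B(x,2h))\le4F(2h),\qquad\mu_n(B(x,\rho))\ge F(\rho)/2$$

has probability at least $3/4$.

On the first event, $\widehat G'\le4K(0)F(2h)/h$ throughout $B(x,h)$. Hence $|\widehat G(z)-\widehat G(x)|\le h/2$ on $B(x,\rho)$. On both events, $M_n\ge K(1/2)F(\rho)/(2h)$, as required.

(b) Let $\kappa=\int_0^{1/4}K(u)\,\mathrm du$. The integral of $K$ over any interval containing zero and of length at least $1/4$ is at least $\kappa$. Therefore

$$\widehat G(z)-\widehat G(x)\ge\kappa\,\mu_n([x,z])\qquad(z\ge x+h/4).$$

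Apply this to the largest observation of positive weight, if it exceeds $x+h/4$, and argue symmetrically on the left. It follows that the observations outside $B(x,h/4)$ contribute at most $2K(0)/\kappa$ to $M_n$.

Put $U=\mu_n(B(x,h/4))/h$ and $\zeta=EU$. On $B(x,h/4)$ we have $\widehat G'\ge K(1/2)U$.

If $U\ge\zeta/2$, the remaining observations of positive weight lie in the nonrandom ball $B$ with centre $x$ and radius $\min\{h/4,\ 2h/(K(1/2)\zeta)\}$. Its mass is $hQ_{h/4}^{b_2}/4$, and

$$M_n\le2K(0)/\kappa+K(0)\mu_n(B)/h.$$

A binomial variable with mean $\theta$ has $q$th moment at most $C_q(1+\theta)^q$. This gives the required bound on the event $\{U\ge\zeta/2\}$.

On $\{U<\zeta/2\}$ we have $M_n\le2K(0)/\kappa+K(0)\zeta$. By Chernoff's bound, this event has probability at most $e^{-nh\zeta/8}\le e^{-\zeta}$. Its contribution to $EM_n^q$ is therefore bounded by a constant. □

Let $\Delta_n(x)=\|\widehat f^\diamond_{Y|x}-f_{Y|x}\|_1$. Then

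$$M_n-1\le\Delta_n\le M_n+1.\tag{11}$$

(i) Integrate the tail inequality of Lemma 6 and use (10). This gives

$$\int R_{4h}^p\,\mathrm d\mu\le C+C\int(Q_{2h}^{b_1})^p\,\mathrm d\mu,\qquad \int(Q_{h/4}^{b_2})^p\,\mathrm d\mu\le C+C\int R_{h/8}^p\,\mathrm d\mu.$$

Lemma 7 and (11) complete the proof of (i).

(ii) By Theorem 1, $\Delta_n\to0$ in $P\otimes\mu$-measure. Each $M_n$ and each $R_r$ is bounded. By (11) and Vitali's theorem, $\mathcal E_{n,p}\to0$ if and only if $\{M_n^p\}$ is uniformly integrable under $P\otimes\mu$. Likewise, since $R_r\to1$ a.e., $\int R_r^p\,\mathrm d\mu\to1$ if and only if $\{R_{r_j}^p\}$ is uniformly integrable for every sequence $r_j\to0$.

Suppose the latter property holds. By Lemma 6 and (10), the functions $Q_n=Q_{h_n/4}^{b_2}$ have uniformly integrable $p$th powers. Lemma 7(b), with $q=p$ and $q=p+1$, gives

$$E[M_n^pI(M_n>s)]\le C(1+Q_n)^p\min\{1,(1+Q_n)/s\}.$$

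Integrating with respect to $\mu$ and letting $s\to\infty$ shows that $\{M_n^p\}$ is uniformly integrable.

Conversely, suppose that $\{M_n^p\}$ is uniformly integrable. By Lemma 7(a), so is $\{(Q_{2h_n}^{b_1})^p\}$. For every small $r$ there is an $n$ with $r/4\le2h_n\le r/2$. Lemma 6 and (10) transfer uniform integrability to the functions $R_r^p$ for all small $r$. □

### Proof of Theorem 5

(i) Let $g^*(x)=\sup_{r>0}D(x,r)$ be the Hardy–Littlewood maximal function of $g$. If $D(x,r)\ge1$, then $R_r\le g^*/D(x,r)$ by definition, and $R_r\le D(x,r)$ by (8). Multiplying these bounds gives, in all cases,

$$R_r\le\max\{1,\sqrt{g^*}\}.$$

By the maximal theorem,

$$\int(g^*)^{p/2}g\,\mathrm dx\le\int(g^*)^{1+p/2}\,\mathrm dx<\infty.$$

Dominated convergence gives $\int R_r^p\,\mathrm d\mu\to1$, and Theorem 4(ii) applies.

(ii) Put $r_k=2^{-k}$, $\pi_k=kr_k^{p/(p+1)}$ and $\delta_k=r_k^2/\pi_k\le r_k$. Choose $k_0$ so that $\theta=1-\sum_{k\ge k_0}\pi_k>0$. Let $\phi$ be the standard normal density, and let $\varphi$ be a $C^\infty$ density supported in $[0,1]$. Define

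$$g(x)=\theta\phi(x)+\sum_{k\ge k_0}\frac{\pi_k}{\delta_k}\,\varphi\Big(\frac{x-k}{\delta_k}\Big).$$

This is a positive $C^\infty$ density. The terms of the series have disjoint supports. The integral of the $q$th power of the $k$th term is a constant multiple of

$$\pi_k^q\delta_k^{1-q}=k^{2q-1}r_k^{(p+2-2q)/(p+1)},$$

which is summable when $q<1+p/2$.

Let $k$ be large, $r_k\le r\le2r_k$ and $x\in[k,k+\delta_k]$. Then $\pi_k\le F(x,r)\le2\pi_k$, $D(x,r)\ge1$ and $r/D(x,r)\ge\delta_k$. By (8), $R_r(x)\ge\pi_k/(4r_k)$. Hence

$$\int R_r^p\,\mathrm d\mu\ge4^{-p}\pi_k^{p+1}r_k^{-p}=4^{-p}k^{p+1}.$$

The intervals $[r_k,2r_k]$ cover all small $r$. Theorem 4(i) now gives $\mathcal E_{n,p}\to\infty$.

(iii) Let $r$ be small. For $2r\le x\le\delta/2$, we have $g\asymp x^{-a}$ on $B(x,r)$, so $R_r(x)$ is uniformly bounded. For $x\ge\delta/2$ it is also uniformly bounded, because $R_r\le\max\{1,D(x,r)\}$. Bounded convergence gives

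$$\int_{2r}^\infty R_r^p\,\mathrm d\mu\to1.$$

For $0<x<2r$ and $0<s\le r$, we have $D(x,s)\asymp(x+s)^{-a}$. Thus $D(x,r)\asymp r^{-a}$, and

$$R_r(x)\asymp\Big(\frac{r}{x+r^{1+a}}\Big)^a.$$

The substitution $x=rv$ yields

$$\int_0^{2r}R_r^p\,\mathrm d\mu\asymp r^{1-a}\int_0^2(v+r^a)^{-ap}v^{-a}\,\mathrm dv.$$

If $a(p+1)\le1$, this is $O(r^{1-a}\log(1/r))$ and tends to zero; in this case $(p+1)a^2<1$ as well. If $a(p+1)>1$, it is of exact order

$$r^{1-a}\,r^{a(1-a(p+1))}=r^{1-(p+1)a^2}.$$

The two assertions follow from Theorem 4(ii) and (i), respectively. □

### Proof of Theorem 6

(i) Under (c), the proof of Theorem 1 verified the assumptions of Lemma 1 for the weights $w_i$. Hence $\widehat m^\diamond(x)+cM_n(x)\to m(x)+c$ in probability for every $c$. Conversely, subtracting the case $c=0$ from the case $c=1$ gives $M_n(x)\to1$, and Theorem 1 gives (c).

(ii) If $0<y_1\le Y\le y_2$, then

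$$y_1M_n-y_2\le|\widehat m^\diamond-m|\le y_2(M_n+1).$$

In the proof of Theorem 4, use these inequalities in place of (11), and use part (i) for convergence in measure. Theorem 5 was deduced from Theorem 4 by calculations involving only the design, so it carries over as well. □
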